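# Least Favorable Priors and the Markov Chain Simulation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A posterior expectation can be estimated by running two-block successive substitution sampling under a different prior and reweighting the output. We ask which prior should be used. We work on standard Borel spaces, assume that the original chain converges in total variation from almost every start, and allow every proper posterior with the same null sets as the target. We express the infimum of the asymptotic variance through the minimax risks of an auxiliary estimation problem. When the infimum is finite, the posteriors that approach it are asymptotically least favorable in that problem. We also determine exactly which polynomial rates of error, up to the root-$n$ rate, can be attained for all bounded functions.

*Key words and phrases:* Successive substitution sampling, ratio estimate, asymptotic variance, minimax risk, least favorable prior.

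## 1 Introduction

Let $\pi$ be the posterior distribution of a parameter $\theta$, and let $f$ be a function whose mean $\pi(f)=\int f\,d\pi$ is wanted. Let $Z$ be an auxiliary variable, such as a set of missing observations, and let $K(\theta,\cdot)$ be its distribution given $\theta$ and the data. Both variables take values in standard Borel spaces. Successive substitution sampling, also called data augmentation, draws alternately $Z$ given $\theta$ and $\theta$ given $Z$.

Athreya, Doss and Sethuraman (1992), referred to below as ADS, prove that this method converges under mild conditions. They also make two separate observations. The first, based on an example of T. Sellke, is that heavy tails can make the convergence very slow. The second is that a run under one prior can be reweighted to serve for other priors without evaluating the likelihood. Thus the prior affects the speed of the chain, and yet we need not run the chain under the prior that we believe. Under which prior should it be run, and how much can be gained?

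Let $\mathcal W$ be the class of probability measures with the same null sets as $\pi$. We call its members *working posteriors*. Any $\mu\in\mathcal W$ is obtained by multiplying the prior by $d\mu/d\pi$; the new prior may be improper. The kernel $K$ is not affected by this change.

The chain for $\mu$ draws $Z_i$ from $K(\theta_i,\cdot)$, and then draws $\theta_{i+1}$ from the conditional distribution of $\theta$ given $Z=Z_i$ under $\mu\otimes K$. Let $P_\mu$ be the transition function of $\{\theta_i\}$. The ratio estimate of $\pi(f)$ is

$$\hat f_n=\frac{\sum_{i=1}^n w(\theta_i)f(\theta_i)}{\sum_{i=1}^n w(\theta_i)},\qquad w=\frac{d\pi}{d\mu}. \tag{1.1}$$

Throughout the paper we assume that $\pi$ is not a point mass and that

$$\sup_A|P_\pi^n(\theta,A)-\pi(A)|\to0\quad\text{for }[\pi]\text{-almost all }\theta. \tag{1.2}$$

This is the conclusion of Theorem 1 of ADS. No rate is assumed. We take the chain for $\mu$ to be stationary. By Lemma 1 below, the limit statements are the same from almost every fixed starting point.

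If $\sqrt n(\hat f_n-\pi(f))$ is bounded in probability, then it is asymptotically normal (Proposition 1), and we write $\sigma^2(\mu,f)$ for the variance of the limit. Otherwise we put $\sigma^2(\mu,f)=\infty$.

The answer to our question involves a decision problem in which $Z$ is the observation. Let $Z,Z'$ be independent with distribution $K(\theta,\cdot)$, and estimate a real function $g(\theta)$ by an average $\{\delta(Z)+\delta(Z')\}/2$. The risk is

$$R_{g,\delta}(\theta)=E_\theta\Big(\frac{\delta(Z)+\delta(Z')}2-g(\theta)\Big)^2=\big(K\delta(\theta)-g(\theta)\big)^2+\tfrac12\operatorname{Var}_\theta\delta, \tag{1.3}$$

where $K\delta(\theta)=E_\theta\delta(Z)$. It is infinite unless $E_\theta\delta(Z)^2<\infty$. The Bayes and minimax risks in this class of estimators are

$$r_\mu(g)=\inf_\delta\mu(R_{g,\delta}),\qquad M(g)=\inf_\delta\operatorname*{ess\,sup}_\theta R_{g,\delta}(\theta).$$

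Note that $M$ depends on $\pi$ only through its null sets. In suprema over $g$, the function $g$ is bounded and not almost everywhere constant unless we say otherwise.

**Theorem 1** *Assume (1.2), and let $f\in L^1(\pi)$ be nonconstant. Then*

$$\sigma_*^2:=\inf_{\mu\in\mathcal W}\sigma^2(\mu,f)=\sup_g\frac{\operatorname{Cov}_\pi(f,g)^2}{M(g)}, \tag{1.4}$$

*where both sides may be infinite. If they are finite, there are functions $g^*$ and $\delta^*$, possibly unbounded, with $\operatorname{ess\,sup}R_{g^*,\delta^*}=M(g^*)=1$ and*

$$\frac{\sigma_*^2}{\sigma^2(\mu,f)}\le\frac{r_\mu(g^*)}{M(g^*)}\le1\quad\text{for every }\mu\in\mathcal W. \tag{1.5}$$

*In particular, every sequence of working posteriors whose variances tend to $\sigma_*^2$ is a least favorable sequence for estimating $g^*$. If $\mu$ attains the finite infimum, then almost everywhere*

$$R_{g^*,\delta^*}=1\quad\text{and}\quad w\,(f-\pi(f))=\sigma_*\,(g^*-K\delta^*). \tag{1.6}$$

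The second theorem concerns all bounded functions at once, and includes cases in which no prior gives a central limit theorem. For $0<a<1$, say that $\mu$ has *order $a$* if

$$n^{a/2}(\hat f_n-\pi(f))\to0\quad\text{almost surely, for each bounded }f.$$

Say that $\mu$ has *order $1$* if $\sigma^2(\mu,f)<\infty$ for each bounded $f$.

**Theorem 2** *Assume (1.2), and let $0<a\le1$.*

*(a) A given $\mu\in\mathcal W$ has order $a$ if and only if $\pi(|g|^a)<\infty$ for every $g$ with finite Bayes risk $r_\mu(g)$.*

*(b) Some $\mu\in\mathcal W$ has order $a$ if and only if $\pi(|g|^a)<\infty$ for every $g$ with finite minimax risk $M(g)$. In that case $\mu$ can be chosen with $w\le2$.*

The condition in (b) is often explicit. Suppose that $\pi$ has full support in $\mathbb R^d$ and that $Z$ is $\theta$ plus independent noise with a density and a finite second moment. Then the condition is just $\int|\theta|^a\,d\pi<\infty$. Theorem 4 proves this, together with a corresponding result for families with monotone likelihood ratio.

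The choice of an importance sampling distribution has been studied since Kahn and Marshall (1953). For the ratio estimate with independent draws, the classical result is the following; see Hesterberg (1988).

**Theorem 3** *If the $\theta_i$ in (1.1) are independent with distribution $\mu\in\mathcal W$, the infimum of the asymptotic variance is $\{\pi(|f-\pi(f)|)\}^2$.*

This is the case of (1.4) in which $K(\theta,\cdot)$ does not depend on $\theta$, for then $M(g)^{1/2}$ is half the essential oscillation of $g$. Even here the infimum is not attained in $\mathcal W$ if $f=\pi(f)$ on a set of positive measure. The difficulty for a chain is that a change of $\mu$ alters the correlations as well as the weights.

Reweighting of Markov chain output goes back to Hastings (1970). Buta and Doss (2011) prove central limit theorems for changes of prior, under geometric ergodicity and moment conditions. The closest work we know on optimal choice is that of Chak, Lelièvre, Stoltz and Vaes (2023). For Langevin diffusions with smooth potentials and a Poincaré inequality, they find the optimum in dimension one, and in higher dimensions they give a functional derivative and a numerical method. Zhou (2025) studies tempered random walk Metropolis chains for targets with polynomial tails and a finite second moment, and determines when an associated continuous time chain is uniformly ergodic.

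These last two papers treat other samplers. For successive substitution sampling, Theorems 1 and 2 give the exact infimum and the exact attainable rates on general spaces, with no smoothness, tail or spectral gap assumption.

A connection between chains of this form and decision theory was found by Eaton (1992), who showed that recurrence implies admissibility; see also Brown (1971). Theorem 1 relates Monte Carlo efficiency to minimaxity, and we have not seen this relation before. Formula (1.4) also has an analogue in the mass optimization problem of Bouchitté and Buttazzo (2001).

Sellke's example illustrates Theorem 2. There $\pi$ is standard Cauchy, and $Z-\theta$ has the Beta$(2,2)$ distribution shifted to have mean zero. Corollary 1 shows that the original chain has error $o(n^{-\kappa})$ almost surely for each bounded $f$ exactly when $\kappa<1/3$. A single working posterior with *heavier* tails achieves every $\kappa<1/2$. No working posterior gives a root-$n$ central limit theorem for all bounded $f$.

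The proofs and the explicit criteria occupy Section 2. Section 3 treats several priors at once and gives two numerical bounds.

## 2 Variances and Rates of Error on General State Spaces

In Section 2.1 we express $\sigma^2(\mu,f)$ through Bayes risks. Formula (1.4) then amounts to interchanging an infimum and a supremum, which is done in Section 2.2. The usual minimax theorem does not apply directly, because $\mathcal W$ is not compact and the covariance is not continuous in the natural Hilbert norm when $\sigma^2(\pi,f)=\infty$. Lemma 3 removes this obstacle. Theorem 2 is proved in Section 2.3 and applied in Section 2.4.

The letter $C$ denotes finite constants that may change from line to line. A function $\phi$ is *centered* if $\phi\in L^1(\pi)$ and $\pi(\phi)=0$.

### 2.1 A Fixed Working Posterior

It is convenient to have the risks based on a single observation as well. Put

$$Q_{g,\delta}(\theta)=E_\theta(\delta(Z)-g(\theta))^2,\qquad \mathcal E_\mu(g)=\inf_\delta\mu(Q_{g,\delta}),\qquad \mathcal E_\infty(g)=\inf_\delta\operatorname{ess\,sup}Q_{g,\delta}.$$

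Then $r_\mu\le\mathcal E_\mu\le2r_\mu$ and $M\le\mathcal E_\infty\le2M$. The square roots of these four quantities are seminorms, possibly infinite, that vanish on constants. If $\mathcal E$ is $\mathcal E_\mu$ or $\mathcal E_\infty$, and $\Phi$ is 1-Lipschitz, then

$$\mathcal E(\Phi\circ g)\le\mathcal E(g),\qquad \mathcal E(g\vee g')\le\mathcal E(g)+\mathcal E(g'). \tag{2.1}$$

To see this, use the estimators $\Phi\circ\delta$ and $\delta\vee\delta'$.

**Proposition 1** *Let $\mu\in\mathcal W$, let $\phi$ be centered, and put $S_n(\phi)=\sum_{i=1}^nw(\theta_i)\phi(\theta_i)$ and*

$$\sigma^2=\sup_g\frac{\pi(\phi g)^2}{r_\mu(g)}. \tag{2.2}$$

*If $\sigma^2<\infty$, then $S_n(\phi)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$, and*

$$E\max_{k\le n}S_k(\phi)^2\le16\,n\sigma^2. \tag{2.3}$$

*Conversely, if $S_n(\phi)/\sqrt n$ is bounded in probability, then $\sigma^2<\infty$.*

We have $\hat f_n-\pi(f)=S_n(f-\pi(f))/\sum_{i\le n} w(\theta_i)$, and the denominator is asymptotic to $n$. So (2.2) equals $\sigma^2(\mu,f)$ when $\phi=f-\pi(f)$.

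The point of the proposition is the form (2.2). The central limit theorem is that of Kipnis and Varadhan (1986), and (2.3) comes from the forward-backward martingale method; see Wu (1999). Converses for reversible chains are due to Brown, Rosenthal and Zhou (preprint). We include a short proof of the converse because $w\phi$ is not assumed square integrable. Two lemmas come first.

**Lemma 1** *For each $\mu\in\mathcal W$, (1.2) holds with $\mu$ in place of $\pi$. Moreover, there are a set $B$ with $\mu(B)>0$, an integer $m\ge1$ and an $\epsilon>0$ such that*

$$P_\mu^m(\theta,A)\ge\epsilon\mu(A)\quad\text{for }\theta\in B,\ A\subset B. \tag{2.4}$$

**Proof** The conditional distribution of $\theta$ given $Z$ under $\mu\otimes K$ is obtained from that under $\pi\otimes K$ by multiplying by $1/w$ and normalizing. Hence $P_\mu(\theta,\cdot)$ and $P_\pi(\theta,\cdot)$ are equivalent for almost all $\theta$. Restrict both chains to an absorbing set of full measure on which this equivalence and the convergence in (1.2) hold everywhere.

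On this set, $\mu(A)>0$ implies $P_\mu^n(\theta,A)>0$ for all large $n$. Thus $P_\mu$ is $\mu$-irreducible and aperiodic. Such a chain, with invariant probability $\mu$, converges in total variation from almost every point, and it satisfies (2.4) by Orey's theorem on C-sets. These two facts are Theorem 5 and display (1.3) of ADS. ◇

Any subset of $B$ of positive measure also satisfies (2.4). We write $g_B=\int_Bg\,d\mu/\mu(B)$.

**Lemma 2** *Let $\mu$ and $B$ be as in Lemma 1.*

*(a) If $\mathcal E_\mu(g)<\infty$, then $g$ is square integrable on $B$ and $\int_B(g-g_B)^2d\mu\le C\mathcal E_\mu(g)$.*

*(b) If $\sum_k\{\mu(Q_{g_k,\delta_k})^{1/2}+(\int_Bg_k^2\,d\mu)^{1/2}\}<\infty$, then $\sum|g_k(\theta)|$ and $\sum|\delta_k(Z)|$ are finite almost surely.*

*(c) If $\mathcal E_\mu(g_k)\to0$, then $g_k-(g_k)_B\to0$ in probability. In particular, $\mathcal E_\mu(g)=0$ only for constant $g$.*

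**Proof** Both $(\theta_0,Z_0)$ and $(\theta_1,Z_0)$ have distribution $\mu\otimes K$. Comparing $g(\theta_0)$ and $g(\theta_1)$ with $\delta(Z_0)$ gives

$$E(g(\theta_0)-g(\theta_1))^2\le4\mathcal E_\mu(g). \tag{2.5}$$

By (2.4) and the triangle inequality,

$$\epsilon\int_B\int_B(g(\theta)-g(\theta'))^2\mu(d\theta)\mu(d\theta')\le E(g(\theta_0)-g(\theta_m))^2\le4m^2\mathcal E_\mu(g).$$

This proves (a).

In (b), the series $\sum|\delta_k(Z_0)-g_k(\theta_i)|$ converges almost surely for $i=0,1$. So the set $\{\sum|g_k|<\infty\}$ is invariant. It contains almost all of $B$, and therefore has measure one by Lemma 1. This proves (b).

For (c), every subsequence of $g_k-(g_k)_B$ has, by (a), a further subsequence to which (b) applies. ◇

**Proof of Proposition 1** Regard $K$ as a contraction from $L^2(\mu K)$ to $L^2(\mu)$. Then $P=P_\mu=KK^*$ is a positive operator, as in Liu, Wong and Kong (1994). For $g\in L^2(\mu)$, finite Bayes risk forces $\delta\in L^2(\mu K)$, and

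$$\mu(R_{g,\delta})=\|g\|_2^2-2\langle g,K\delta\rangle+\tfrac12\|K\delta\|_2^2+\tfrac12\|\delta\|_2^2 .$$

This is continuous in $\delta$, so bounded $\delta$ suffice for computing $r_\mu(g)$. The minimum occurs at $\delta=2(I+K^*K)^{-1}K^*g$, and equals

$$r_\mu(g)=\langle g,(I-P)(I+P)^{-1}g\rangle. \tag{2.6}$$

Put $h=w\phi$ and $S_n=S_n(\phi)$, so that $\pi(\phi g)=\mu(hg)$. Suppose $\sigma^2<\infty$. Since $r_\mu(g)\le\|g\|_2^2$, we have $h\in L^2(\mu)$. By (2.6) and the spectral theorem,

$$\sigma^2=\int_{[0,1]}\frac{1+x}{1-x}\,m_h(dx),$$

where $m_h$ is the spectral measure of $h$ for $P$. The theorem of Kipnis and Varadhan states that, for a stationary ergodic reversible chain, finiteness of this integral implies the central limit theorem with this variance.

To prove (2.3), suppose first that $h=(I-P)v$ with $v\in L^2(\mu)$. Put $d_i=v(\theta_{i+1})-Pv(\theta_i)$ and $d_i^*=v(\theta_i)-Pv(\theta_{i+1})$. These are martingale differences in forward and reversed time respectively, each with variance $\sigma^2$, and

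$$2S_k=\sum_{i=1}^{k-1}d_i+\sum_{i=1}^{k-1}d_i^*+\{h(\theta_1)+h(\theta_k)\}.$$

Use Doob's inequality and $\|h\|_2\le\sigma$. The maxima over $k\le n$ of the three terms have $L^2$ norms at most $2\sigma\sqrt n$, $3\sigma\sqrt n$ and $2\sigma\sqrt n$. This gives (2.3). For general $h$, apply it to $1_{[0,1-1/j]}(P)h$ and let $j\to\infty$.

For the converse, choose $c>0$ such that $E\cos(cS_k/\sqrt n)\ge1/2$ whenever $k\le n$. Fix $n$, let $t=c/\sqrt n$, and define

$$u(z)=\frac1n\sum_{k=0}^{n-1}E(e^{itS_k}\mid Z_0=z),\qquad \Delta=e^{ith(\theta_1)}u(Z_1)-u(Z_0).$$

The Markov property and telescoping give $|E(\Delta\mid Z_0)|\le2/n$. Since $E|u(Z_0)+\Delta|^2=E|u(Z_0)|^2$ and $|u|\le1$, it follows that $E|\Delta|^2\le4/n$.

Given $\theta_1$, the variables $Z_0,Z_1$ are independent with distribution $K(\theta_1,\cdot)$. Hence $2\mu(\operatorname{Var}_\theta u)\le4/n$. Apply Lemma 2(c) to the real and imaginary parts of $Ku$. Along a subsequence, $Ku$ tends in probability to a constant $\kappa$, and $|\kappa|\ge1/2$ by the choice of $c$.

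Let $g$ be bounded and let $\delta=K^*g$. Splitting $g(\theta_1)$ into $\delta(Z_0)$ and a remainder, we obtain

$$\big|\mu\big(g\,(e^{ith}-1)Ku\big)\big|=|E\,g(\theta_1)\Delta|\le\frac{2\sup|g|}n+\frac{2\,\mathcal E_\mu(g)^{1/2}}{\sqrt n}.$$

Divide by $t$ and use dominated convergence. The result is $|\mu(gh)|\le(4/c)\mathcal E_\mu(g)^{1/2}$, so $\sigma^2<\infty$. ◇

### 2.2 Proof of Theorem 1

Let $\phi=f-\pi(f)$, and let $\Lambda^2$ be the right side of (1.4). It is positive, as is seen from $g=\operatorname{sign}\phi$. Since $r_\mu\le M$, Proposition 1 gives $\sigma_*\ge\Lambda$. We may therefore assume that $\Lambda<\infty$. Then

$$|\pi(\phi g)|\le\Lambda\,\mathcal E_\infty(g)^{1/2}\quad\text{for bounded }g. \tag{2.7}$$

The next lemma shows that this inequality implies a stronger one.

**Lemma 3** *For each $\epsilon>0$ there is a $C$ such that, for all bounded $g$,*

$$|\pi(\phi g)|\le\epsilon\,\mathcal E_\infty(g)^{1/2}+C\,\mathcal E_\pi(g)^{1/2}.$$

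**Proof** Suppose that this fails for some $\epsilon$. By (2.7) and scaling, there are bounded $g_k$ with $\mathcal E_\infty(g_k)=1$, $\mathcal E_\pi(g_k)\to0$ and $|\pi(\phi g_k)|>\epsilon$. By Lemma 2(c), we may subtract constants so that $g_k\to0$ in probability.

Replace $g_k$ by its positive or negative part, pass to a subsequence, and change the sign of $\phi$ if necessary. By (2.1) we then have

$$g_k\ge0,\qquad \mathcal E_\infty(g_k)\le1,\qquad \pi(\phi g_k)\ge\epsilon/2,\qquad g_k\to0\text{ in probability}.$$

For any fixed bounded $U\ge0$,

$$\pi(\phi\,(U\vee g_k))=\pi(\phi U)+\pi(\phi g_k)-\pi(\phi\,(U\wedge g_k)),$$

and the last term tends to zero by dominated convergence. Starting from $U_0=0$, we can thus choose $U_j=U_{j-1}\vee g_{k_j}$ with $\pi(\phi U_j)\ge j\epsilon/4$. But $\mathcal E_\infty(U_j)\le j$ by (2.1). So (2.7) gives $j\epsilon/4\le\Lambda\sqrt j$ for every $j$, which is impossible. ◇

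Let $\mathcal H$ be the subspace of $L^2(\pi\otimes K)$ consisting of functions $e(\theta,z)=\delta(z)-g(\theta)$, with $g$ and $\delta$ finite and measurable. This subspace is closed. Indeed, if $\sum\|e_k\|_2<\infty$, write $e_k=\delta_k-g_k$ with $(g_k)_B=0$. Parts (a) and (b) of Lemma 2, with $\mu=\pi$, show that $\sum e_k\in\mathcal H$.

The risk $R_{g,\delta}$ depends only on $e$, and we denote it by $R_e$. Put

$$|e|_\mu=\mu(R_e)^{1/2},\qquad |e|_\infty=(\operatorname{ess\,sup}R_e)^{1/2}.$$

Then $|\cdot|_\pi$ is an equivalent Hilbert norm on $\mathcal H$. Let $\mathcal H_0$ consist of those $e$ for which $g$ is bounded and $|e|_\infty<\infty$.

**Lemma 4** *Let $L$ be a linear functional on $\mathcal H_0$ with $|L(e)|\le C|e|_\pi$ and $|L(e)|\le\lambda|e|_\infty$, where $\lambda>0$. For each $\eta\in(0,1)$ there is a $\mu\in\mathcal W$ with $|L(e)|\le\lambda(1-\eta)^{-1}|e|_\mu$ on $\mathcal H_0$.*

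**Proof** Extend $L$ to $\mathcal H$, keeping the first bound. We claim that the second bound also persists. Let $e=\delta-g$ have $|e|_\infty<\infty$. Let $\delta_k$ be $\delta$ truncated at $\pm k$, and put $g_k=K\delta_k+(g-K\delta)$. Then $e_k=\delta_k-g_k$ lies in $\mathcal H_0$. The bias is unchanged and the variance is not increased, so $R_{e_k}\le R_e$. Also $R_{e-e_k}=\frac12\operatorname{Var}_\theta(\delta-\delta_k)$ is at most $R_e$ and tends to zero. Hence $e_k\to e$ in $\mathcal H$, which proves the claim.

For probability measures $\nu$ with bounded density with respect to $\pi$, put

$$\Psi(\nu,e)=2L(e)-\eta\,\pi(R_e)-(1-\eta)\,\nu(R_e).$$

This is affine in $\nu$. In $e$ it is concave and continuous, hence weakly upper semicontinuous. It vanishes at $e=0$ and is negative outside the weakly compact ball $|e|_\pi\le2C/\eta$.

The minimax theorem of Fan (1953) applies to a function that is convex in one variable and is concave and upper semicontinuous in the other, the latter ranging over a compact convex set. It gives

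$$\inf_\nu\sup_e\Psi=\sup_e\inf_\nu\Psi\le\sup_{x\ge0}\{2\lambda x-(1-\eta)x^2\}=\frac{\lambda^2}{1-\eta}.$$

Here we used $\sup_\nu\nu(R_e)=|e|_\infty^2$. Choose $\nu$ with $\sup_e\Psi(\nu,e)\le\lambda^2/(1-\eta)^2$, and let $\mu=\eta\pi+(1-\eta)\nu$. Optimizing over scalar multiples of $e$ gives the assertion. ◇

**Proof of Theorem 1** Define $L(e)=\pi(\phi g)$ on $\mathcal H_0$. This is unambiguous, since $e=0$ forces $g$ to be constant. Fix $\eta\in(0,1)$. For each $k\ge0$, Lemma 3 gives

$$|L(e)|\le\eta2^{-k}|e|_\infty+C_k|e|_\pi .$$

Apply the Hahn–Banach theorem to the diagonal of $\mathcal H_0\times\mathcal H_0$, with the seminorm $\eta2^{-k}|e|_\infty+C_k|e'|_\pi$. We obtain a linear functional $L'_k$ with

$$|L'_k(e)|\le C_k|e|_\pi,\qquad |L(e)-L'_k(e)|\le\eta2^{-k}|e|_\infty .$$

Put $L_0=L'_0$, and $L_k=L'_k-L'_{k-1}$ for $k\ge1$. Then $L=\sum L_k$ on $\mathcal H_0$. Each $L_k$ satisfies the hypotheses of Lemma 4, with $\lambda_0=\Lambda+\eta$ and $\lambda_k=3\eta2^{-k}$ for $k\ge1$. Let $\mu_k$ be the resulting measures, and put

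$$\lambda=\sum\lambda_k=\Lambda+4\eta,\qquad \mu=\lambda^{-1}\sum\lambda_k\mu_k .$$

By the Cauchy–Schwarz inequality,

$$|L(e)|\le(1-\eta)^{-1}\sum\lambda_k|e|_{\mu_k}\le(1-\eta)^{-1}\lambda\,|e|_\mu .$$

Bounded estimators suffice for computing $r_\mu(g)$, so (2.2) gives $\sigma(\mu,f)\le(\Lambda+4\eta)/(1-\eta)$. This proves (1.4).

Next choose $e_k=\delta_k-g_k$ in $\mathcal H_0$ with $|e_k|_\infty\le1$ and $L(e_k)\to\sigma_*$. By weak compactness and Mazur's lemma, we may pass to convex combinations and assume that $e_k\to e^*=\delta^*-g^*$ in $\mathcal H$. Then $R_{e^*}\le1$.

The functions $R_{e_k-e^*}$ are bounded by $4$ and tend to zero in probability. Thus $r_\mu(g_k-g^*)\to0$ for every $\mu\in\mathcal W$. Letting $k\to\infty$ in $L(e_k)^2\le\sigma^2(\mu,f)\,r_\mu(g_k)$, we get

$$\sigma_*^2/\sigma^2(\mu,f)\le r_\mu(g^*)\le M(g^*)\le\operatorname{ess\,sup}R_{e^*}\le1.$$

The supremum of the left side over $\mu$ is one. This proves (1.5) and the equalities that precede it.

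Finally, suppose that $\mu$ attains the infimum. Then $\mu(R_{e^*})\ge r_\mu(g^*)=1$, so $R_{e^*}=1$ almost everywhere. Put $b^*=g^*-K\delta^*$. Let $b$ be bounded and $t$ real. Apply (2.2) to $g_k+tb$, bounding its Bayes risk by that of $\delta_k$. Since $g_k-K\delta_k\to b^*$ boundedly in probability, we obtain

$$\sigma_*+t\,\pi(\phi b)\le\sigma_*\{1+2t\,\mu(bb^*)+t^2\mu(b^2)\}^{1/2}.$$

The two sides agree at $t=0$, so their derivatives agree there. Hence $\mu(w\phi b)=\sigma_*\mu(b^*b)$ for all bounded $b$, which proves (1.6). ◇

### 2.3 Proof of Theorem 2

We use two norms. The first is given by $\|g\|^2=\mathcal E_\mu(g)+\int_Bg^2d\mu$, where $B$ satisfies (2.4) for $\mu$. The second is given by $\|g\|^2=\mathcal E_\infty(g)+\int_Bg^2d\pi$, where $B$ satisfies (2.4) for $\pi$. By Lemma 2(a), they are finite exactly when $r_\mu(g)$ and $M(g)$, respectively, are finite.

For either norm, (2.1) gives $\||g|\|\le\|g\|$ and $\|g\vee g'\|^2\le\|g\|^2+\|g'\|^2$. Let $\mathcal C$ be the convex set $\{g\ge0:\|g\|\le1\}$. The next lemma is a version of the change of density of Maurey (1974).

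**Lemma 5** *Let $0<a\le1$ and take either norm. Suppose that $\|g\|<\infty$ implies $\pi(|g|^a)<\infty$. Then there is a function $G\ge1$ such that*

$$\pi(G^a)<\infty\quad\text{and}\quad\pi(G^{a-1}|g|)\le C\|g\|\ \text{ for all }g. \tag{2.8}$$

**Proof** We first show that $s=\sup_{g\in\mathcal C}\pi((1+g)^a)$ is finite. Otherwise, choose $g_k\in\mathcal C$ with $\pi(g_k^a)\ge4^k$. Choose $\delta_k$ so that the mean, or respectively the essential supremum, of $Q_{g_k,\delta_k}$ is at most $2$. By Lemma 2(b), the series $g=\sum2^{-k}g_k$ and $\delta=\sum2^{-k}\delta_k$ converge almost surely. Minkowski's inequality gives $\|g\|<\infty$. Yet $\pi(g^a)\ge2^k$ for all $k$, a contradiction.

If $a=1$, take $G=1$. If $a<1$, choose $G_k\in1+\mathcal C$ with $\pi(G_k^a)\to s$. By the convexity of $\mathcal C$,

$$\pi\Big\{\Big(\frac{G_k+G_l}2\Big)^a-\frac{G_k^a+G_l^a}2\Big\}\to0\quad\text{as }k,l\to\infty.$$

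The $G_k$ are bounded in probability and $x^a$ is strictly concave, so they form a Cauchy sequence in probability. Their limit $G$ has $\pi(G^a)\le s$.

For $g\in\mathcal C$ and $t>0$, the function $\{G_k+t(1+g)\}/(1+t)$ lies in $1+\mathcal C$. Therefore

$$\pi\{(G_k+tg)^a-G_k^a\}\le(1+t)^as-\pi(G_k^a).$$

Let $k\to\infty$, divide by $t$, and let $t\downarrow0$. Two applications of Fatou's lemma give $\pi(G^{a-1}g)\le s$. ◇

**Proof of sufficiency in Theorem 2(a)** Use the first norm. If $\phi$ is centered, then $\pi(\phi g)=\pi(\phi(g-g_B))$, and $\|g-g_B\|^2\le Cr_\mu(g)$ by Lemma 2(a). Thus (2.2) gives

$$\sigma(\mu,\phi)\le C\sup_{g\in\mathcal C}\pi(|\phi|g). \tag{2.9}$$

Together with Lemma 5, this settles the case $a=1$.

Let $a<1$. For $j\ge0$ put

$$D_j=\{G\le2^j\},\qquad c_j=\sup_{g\in\mathcal C}\pi(g1_{D_j}),\qquad x_j=2^{-j(1-a)}c_j .$$

These numbers are finite by (2.8). We claim that $\sum x_j^2<\infty$. Choose $g_j\in\mathcal C$ with $\pi(g_j1_{D_j})\ge c_j/2$, and let $g=\max_{j\le J}x_jg_j$. Since $\sum_j2^{-j(1-a)}1_{D_j}\le CG^{a-1}$,

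$$\frac12\sum_{j\le J}x_j^2\le\sum_{j\le J}2^{-j(1-a)}\pi(g1_{D_j})\le C\|g\|\le C\Big(\sum_{j\le J}x_j^2\Big)^{1/2}.$$

The constant does not depend on $J$, so the claim follows.

Now let $\phi$ be centered, with $|\phi|\le1$. For $j$ so large that $\pi(D_j)>0$, define the centered function

$$\phi_j=\{\phi-\pi(\phi1_{D_j})/\pi(D_j)\}1_{D_j}.$$

Then $|\phi_j|\le2\cdot1_{D_j}$ and $\pi(|\phi-\phi_j|)\le2\pi(G>2^j)$. By (2.3) and (2.9),

$$E\Big\{2^{-j(2-a)}\max_{n\le4^j}|S_n(\phi_j)|\Big\}^2\le Cx_j^2 .$$

By stationarity,

$$E\Big\{2^{-j(2-a)}\max_{n\le4^j}|S_n(\phi-\phi_j)|\Big\}\le2\cdot2^{ja}\pi(G>2^j).$$

Both bounds are summable in $j$, the second because $\pi(G^a)<\infty$. Hence $S_n(\phi)=o(n^{1-a/2})$ almost surely, and $\mu$ has order $a$. ◇

For necessity we study excursions from $B$. Let $T=\min\{i\ge1:\theta_i\in B\}$. The following is a form of the capacitary inequality of Maz'ya (1985).

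**Lemma 6** *Let $\gamma\ge0$ vanish on $B$ and satisfy $\mathcal E_\mu(\gamma)<\infty$. Put $\Gamma=\max_{0\le i<T}\gamma(\theta_i)$. Then $E(\Gamma^2;\theta_0\in B)<\infty$.*

**Proof** Fix $j\ge0$, and put $D=\{\gamma\ge2^{j+1}\}$ and $\psi_j=\min\{(2^{-j}\gamma-1)^+,1\}$. Let $v(\theta)$ be the probability that the chain started at $\theta$ is in $D$ before it is in $B$, counting time zero. Both $v$ and $\psi_j$ equal $0$ on $B$ and $1$ on $D$, and $Pv=v$ elsewhere. So for $u=v$ and for $u=\psi_j$,

$$\langle u,(I-P)v\rangle=\langle u-1,(I-P)v\rangle=\int_BPv\,d\mu=\Pr(\theta_0\in B,\ \Gamma\ge2^{j+1}).$$

By the Cauchy–Schwarz inequality for the form $I-P$, this probability is at most

$$\langle\psi_j,(I-P)\psi_j\rangle=\tfrac12E(\psi_j(\theta_0)-\psi_j(\theta_1))^2 .$$

Also $\sum_j2^j|\psi_j(\theta_0)-\psi_j(\theta_1)|\le|\gamma(\theta_0)-\gamma(\theta_1)|$. It follows from (2.5) that $\sum_j4^j\Pr(\theta_0\in B,\ \Gamma\ge2^{j+1})\le2\mathcal E_\mu(\gamma)$. ◇

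**Proof of necessity in Theorem 2(a)** Let $\mu$ have order $a$, and let $r_\mu(g)<\infty$. Shrink $B$ so that $|g|$ is bounded on $B$, say by $b$. Put $\gamma=(|g|-b)^+$ and $\phi=\pi(B)-1_B$. It suffices to show that $\pi(\gamma^a)<\infty$.

If $a=1$, this follows by letting $k\to\infty$ in

$$\pi(B)\,\pi(\gamma\wedge k)=\pi(\phi\,(\gamma\wedge k))\le\sigma(\mu,\phi)\,\mathcal E_\mu(g)^{1/2}.$$

Let $a<1$, and put $p=2/(2-a)$ and $\xi=\sum_{0<i<T}w(\theta_i)$. We show that

$$E(\xi^p;\theta_0\in B)<\infty. \tag{2.10}$$

Let $T_1<T_2<\cdots$ be the positive times of visits to $B$, so that $T_k/k\to1/\mu(B)$. Let $\xi_k$ be the sum of the $w(\theta_i)$ over $T_k<i<T_{k+1}$. Since $\mu$ has order $a$,

$$\pi(B)\,\xi_k=S_{T_{k+1}-1}(\phi)-S_{T_k}(\phi)=o(T_k^{1/p})\quad\text{almost surely}.$$

Thus only finitely many of the events $\{\xi_k>T_k^{1/p}\}$ occur.

Lévy's extension of the Borel–Cantelli lemma states that a sum of adapted $[0,1]$-valued variables and the sum of their successive conditional means converge together, almost surely. Put $q_n(\theta)=1_B(\theta)\Pr(\xi>n^{1/p}\mid\theta_0=\theta)$. Applied at the times $T_k$, Lévy's theorem gives $\sum_nq_n(\theta_n)<\infty$. Applied again along each residue class modulo $m$, it gives $\sum_nP^mq_{n+m}(\theta_n)<\infty$.

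By (2.4), it follows that $\sum_k\mu(q_{T_k+m})<\infty$ almost surely. The numbers $\mu(q_n)$ are nonincreasing and $T_k=O(k)$. Hence $\sum_n\mu(q_n)<\infty$, which is (2.10).

Kac's formula for the invariant measure now yields

$$\pi(\gamma^a)=\mu(w\gamma^a)=E\Big(\sum_{0\le i<T}w(\theta_i)\gamma(\theta_i)^a;\ \theta_0\in B\Big)\le E(\xi\,\Gamma^a;\ \theta_0\in B).$$

Since $1/p+a/2=1$, this is finite by Hölder's inequality, (2.10) and Lemma 6. ◇

**Proof of Theorem 2(b)** Necessity follows from (a), because $r_\mu\le M$.

For sufficiency, apply Lemma 5 with the second norm. Put $F=G^{a-1}$, $c=\pi(F)/\pi(B)$ and $\phi=F-c1_B$. For bounded $g$, with $g_B$ computed under $\pi$,

$$|\pi(\phi g)|=|\pi(F(g-g_B))|\le C\|g-g_B\|\le CM(g)^{1/2}.$$

By Theorem 1 there is a $\mu'\in\mathcal W$ with $\sigma(\mu',\phi)<\infty$; if $\phi=0$, take $\mu'=\pi$. Let $\mu=(\mu'+\pi)/2$, so that $w\le2$.

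Suppose that $r_\mu(g)<\infty$. Then $\mathcal E_{\mu'}(g)$ and $\mathcal E_\pi(g)$ are finite. By (2.1) and (2.2),

$$\pi(F\,(|g|\wedge k))\le\sigma(\mu',\phi)\,\mathcal E_{\mu'}(g)^{1/2}+c\int_B|g|\,d\pi .$$

The right side is finite by Lemma 2(a), so $\pi(F|g|)<\infty$. Hölder's inequality gives $\pi(|g|^a)\le\pi(F|g|)^a\pi(G^a)^{1-a}<\infty$. By (a), $\mu$ has order $a$. ◇

### 2.4 Explicit Conditions and Sellke's Example

Write $d(\theta,\theta')=\sup_A|K(\theta,A)-K(\theta',A)|$. Suppose that the parameter space is an open interval and that $d$ is continuous. Fix a point $t_0$. For $j\ge0$, let $t_{j+1}$ be the first point to the right of $t_j$ with $d(t_j,t_{j+1})=3/4$, stopping if there is none. Define $t_{-1},t_{-2},\ldots$ in the same way to the left. By continuity, these points do not accumulate in the interval.

Let $N(\theta)$ be the number of points $t_j$, $j\ne0$, in the closed interval with ends $t_0$ and $\theta$. It counts the statistically distinguishable steps from $t_0$ to $\theta$.

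**Theorem 4** *Assume (1.2), let $\pi$ have full support, and let $0<a\le1$.*

*(a) Suppose that the parameter space is Euclidean and $Z=\theta+V$, where $V$ is independent of $\theta$, has a density, and has $E|V|^2<\infty$. Then some working posterior has order $a$ if and only if $\int|\theta|^a\,d\pi<\infty$.*

*(b) Suppose that the parameter space is an open interval, $d$ is continuous, $Z$ is real, and the $K(\theta,\cdot)$ have densities with monotone likelihood ratio in $z$. Then some working posterior has order $a$ if and only if $\pi(N^a)<\infty$.*

**Proof** Let $M(g)<\infty$. There are $\delta$ and $C$ with $Q_{g,\delta}\le C$ on a set of full measure. Call its points good; they are dense. Integrate the inequality

$$(g(\theta)-g(\theta'))^2\le2(\delta(z)-g(\theta))^2+2(\delta(z)-g(\theta'))^2$$

against the minimum of the measures $K(\theta,\cdot)$ and $K(\theta',\cdot)$. For good $\theta,\theta'$ this gives

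$$\{1-d(\theta,\theta')\}\,(g(\theta)-g(\theta'))^2\le4C. \tag{2.11}$$

In (a), continuity of translation in $L^1$ shows that $d(\theta,\theta')\le1/2$ whenever $|\theta-\theta'|$ is below a fixed threshold. A fixed good point can be joined to any good $\theta$ by $O(1+|\theta|)$ such steps through good points. By (2.11), $|g(\theta)|\le C(1+|\theta|)$ almost everywhere. On the other hand, $|Z|$ estimates $|\theta|$ with bounded risk. Theorem 2(b) now gives (a).

In (b), choose a good point within $d$-distance $1/20$ of each $t_j$. Chaining (2.11) through these points gives $|g|\le C(1+N)$ almost everywhere. It remains to show that $M(N)<\infty$. By symmetry it is enough to treat $N^+(\theta)=\#\{j\ge1:t_j\le\theta\}$.

For each $j\ge0$ for which $t_{j+1}$ exists, monotone likelihood ratio provides an upper half-line $H_j$ with $K(t_{j+1},H_j)-K(t_j,H_j)=3/4$. For $j\ge1$ we have $K(t_j,H_j)\le1/4$ and $K(t_j,H_{j-1})\ge3/4$, so $H_j\subset H_{j-1}$. Conditional distributions on a half-line are stochastically increasing in $\theta$. Therefore

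$$K(\theta,H_j)\le\tfrac13K(\theta,H_{j-1})\ \text{ for }\theta\le t_j,\qquad K(\theta,H_{j-1}^c)\le\tfrac13K(\theta,H_j^c)\ \text{ for }\theta\ge t_j .$$

Let $\delta=\sum_{j\ge0}1_{H_j}$. Iterating these inequalities shows that, for every $\theta$, the probability that $|\delta(Z)-N^+(\theta)|>k+1$ is at most $2\cdot3^{-k}$. So $\delta$ has bounded risk. ◇

**Corollary 1** *Let $\pi$ be standard Cauchy and $Z=\theta+V$, where $V$ is independent of $\theta$ with density $6(\frac14-v^2)$ on $(-\frac12,\frac12)$. Then:*

*(a) No working posterior has order $1$.*

*(b) Student's distribution with $\beta>0$ degrees of freedom has order $a$ if and only if $a<2/(2+\beta)$.*

*(c) The distribution with density proportional to $1/\{(2+|\theta|)\log^2(2+|\theta|)\}$ has every order $a<1$.*

**Proof** The measure $P_\pi(\theta,\cdot)$ has a positive density on $(\theta-1,\theta+1)$. So the chain is irreducible and aperiodic, and (1.2) holds. Part (a) follows from Theorem 4(a).

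Let $\mu$ be one of the distributions in (b) or (c), and suppose that $\mu(Q_{g,\delta})<\infty$. Let $I_k=[k/8,(k+1)/8)$, and let $y_k$ be the Lebesgue average of $|g|$ over $I_k$. On $I_k\cup I_{k+1}$, let $m_k$ be the infimum of the density of $\mu$, and let $\epsilon_k$ be the $\mu$-integral of $Q_{g,\delta}$. Then $\sum\epsilon_k<\infty$.

The density of $V$ exceeds one on $[-1/4,1/4]$. Hence $y_k$ and $y_{k+1}$ are finite, and both are within $C(\epsilon_k/m_k)^{1/2}$ of the average of $|\delta|$ over $I_k$. Summing and using the Cauchy–Schwarz inequality,

$$y_k\le C+C\Big(\sum_{|j|\le|k|}1/m_j\Big)^{1/2}.$$

This is $O(|k|^{1+\beta/2})$ in (b) and $O(|k|\log|k|)$ in (c). By Jensen's inequality, $\pi(|g|^a)\le C\sum y_k^a/(1+k^2)$. Theorem 2(a) gives (c) and the sufficiency in (b).

For the necessity in (b), take $g(x)=\delta(x)=(3+|x|)^{1+\beta/2}/\log(3+|x|)$. Then $Q_{g,\delta}(\theta)=O(|\theta|^\beta/\log^2|\theta|)$ at infinity, so $r_\mu(g)<\infty$. But $\pi(g^a)=\infty$ when $a\ge2/(2+\beta)$. ◇

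## 3 Remarks on the Choice of the Prior

In the application that ADS have in mind, one run serves several priors. Let $\pi_1,\ldots,\pi_J$ be posteriors dominated by $\pi$, and let $f_j\in L^1(\pi_j)$. The ratio estimate of $\pi_j(f_j)$ has asymptotic variance $\sigma^2(\mu,\phi_j)$, where $\phi_j=(f_j-\pi_j(f_j))\,d\pi_j/d\pi$. Define $M(g_1,\ldots,g_J)$ by summing the risks (1.3) over the coordinates before taking the essential supremum. Then

$$\inf_{\mu\in\mathcal W}\sum_j\sigma^2(\mu,\phi_j)=\sup_{g_1,\ldots,g_J}\frac{\{\sum_j\operatorname{Cov}_{\pi_j}(f_j,g_j)\}^2}{M(g_1,\ldots,g_J)}, \tag{3.1}$$

where the $g_j$ are bounded and not all constant. Indeed, by (2.2) and the Cauchy–Schwarz inequality, the sum of the variances is the same supremum with $\sum r_\mu(g_j)$ in the denominator. Lemma 3 applies to each coordinate. The proofs of Lemma 4 and (1.4) then hold in $\mathcal H^J$, with truncation done coordinatewise.

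Formula (1.4) turns any estimator with bounded risk into a limit on what a change of prior can achieve. For example, let $\pi$ be Beta$(c,c)$, let $Z$ be binomial with parameters $\ell$ and $\theta$, and let $f(\theta)=\theta$. The function $\theta-1/2$ is an eigenfunction of $P_\pi$ with eigenvalue $\ell/(\ell+2c)$. The estimator of Hodges and Lehmann (1950) for $2\ell$ trials is affine in $Z+Z'$ and has constant risk $1/\{4(1+\sqrt{2\ell})^2\}$. Taking $g(\theta)=\theta$, we find

$$\sigma^2(\pi,f)=\frac{\ell+c}{4c(2c+1)},\qquad \sigma_*^2\ge\frac{(1+\sqrt{2\ell})^2}{4(2c+1)^2}.$$

For the uniform target, $c=1$, no working posterior reduces the variance by more than one third. When $c=\sqrt{2\ell}/2$, both expressions equal $1/4$, so the original chain is optimal. This value of $c$ gives precisely the least favorable prior of Hodges and Lehmann.

In the other direction, information inequalities give guarantees. Let $\pi$ have full support in a Euclidean space, and let $Z$ be $N(\theta,\tau^2I)$. If $R_{g,\delta}\le1$ almost everywhere, then $|g-K\delta|\le1$ almost everywhere, and $\operatorname{Var}_\theta\delta\le2$ everywhere by Fatou's lemma. The Cramér–Rao inequality gives $|\nabla K\delta|\le\sqrt2/\tau$. By (1.4), for any point $x$,

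$$\sigma_*\le\int|f(\theta)-\pi(f)|\,\big(1+\sqrt2\,|\theta-x|/\tau\big)\,\pi(d\theta). \tag{3.2}$$

This bound depends on the spread of $\pi$, but not on how low its density falls between modes.

Our results count iterations. They do not account for the cost of drawing $\theta$ given $Z$, which may rise if conjugacy is lost. Also, as with independent draws, the optimal working posterior for a particular $f$ depends on unknown features of $\pi$. The choice needed for a good rate can be much cruder, since in Corollary 1 only the tails of the working posterior matter.

## References

Athreya, K. B., Doss, H. and Sethuraman, J. (1992). A proof of convergence of the Markov chain simulation method. Technical Report No. 868, Department of Statistics, Florida State University.

Bouchitté, G. and Buttazzo, G. (2001). Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.* **3** 139–168.

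Brown, A., Rosenthal, J. S. and Zhou, Q. Markov chain CLTs: resolving open problems. Preprint.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

Buta, E. and Doss, H. (2011). Computational approaches for empirical Bayes methods and Bayesian sensitivity analysis. *Ann. Statist.* **39** 2658–2685.

Chak, M., Lelièvre, T., Stoltz, G. and Vaes, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.

Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57** 97–109.

Hesterberg, T. C. (1988). *Advances in Importance Sampling.* Ph.D. thesis, Stanford University.

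Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* **21** 182–197.

Kahn, H. and Marshall, A. W. (1953). Methods of reducing sample size in Monte Carlo computations. *J. Oper. Res. Soc. Amer.* **1** 263–278.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11**.

Maz'ya, V. G. (1985). *Sobolev Spaces.* Springer, Berlin.

Wu, L. (1999). Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 121–141.

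Zhou, Q. (2025). Uniform ergodicity and spectral gap of importance-tempered MCMC with heavy-tailed targets. arXiv:2506.19186, revised 2026.
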